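\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On Connected Spectra and the Order of Multivariate Approximation by Exponential Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with one hidden layer and exponential activation function computes a sum of $n$ real exponentials in $d$ variables. We determine the polynomial order at which such sums, with unrestricted weights, approximate an individual function in $L^p$, $1\le p\le\infty$. Boundary effects are excluded: the function is periodic and the domain contains a closed period cell, or the function has compact support in the domain. The order equals that of approximation by trigonometric polynomials whose $n$ frequencies form a \emph{connected} lattice set containing the origin. The comparison loses a factor $n^\varepsilon$ in the number of terms. The same holds for translates of a Gaussian of fixed width. For $p=2$ the order is given by an explicit formula in the Fourier coefficients.

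The direct half of the theorem holds for every nearly exponential activation function, such as the logistic function, ELU and GELU. For $d\ge2$ it follows that $O(\kappa^{d-1+\varepsilon})$ such neurons approximate all Helmholtz solutions of wave number $\kappa$ on interior subdomains. It also yields functions whose $L^2$ order of approximation by logistic networks drops by at least one half if the outer weights are polynomially bounded.
\end{abstract}

\section{Introduction}

Let $\sigma:\R\to\R$ be an activation function. The functions of $d$ variables that can be computed with one hidden layer of $n$ neurons form the set
\begin{equation}
\M_{n,\sigma}:=\Big\{\sum_{k=1}^n a_k\sigma(w_k\cdot x+c_k):\ a_k,c_k\in\R,\ w_k\in\R^d\Big\}.
\end{equation}
No bounds or separation conditions are imposed on the weights.

For smooth non-polynomial $\sigma$, the distance of $f$ from $\M_{n,\sigma}$ is bounded by a multiple of the modulus of smoothness $\omega_r(f,n^{-1/d})$, see Goebbels \cite{Goe}, who builds on \cite{Mha96,Pin}. On Sobolev classes this order is also reached with prescribed hidden layers \cite{FW,LMX}. For the logistic function, Maiorov and Meir \cite{MM} showed that at most a logarithmic factor can be gained on these classes, and \cite{Goe} condenses their bound to single counterexamples. These are worst case results. They do not say how fast a given function can be approximated. The description of all functions with a prescribed rate is a basic goal of the theory, cf.\ the discussion for ReLU networks in \cite{DNPS}.

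One attempt at such a description concerns Ritter's \emph{nearly exponential} activation functions \cite{Rit}. These produce $e^t$ as a limit under affine changes of argument and value. Wang and Xu \cite{WX} stated an inverse theorem for them in terms of a modulus of smoothness, and Goebbels refuted it \cite{GoeL}. In \cite{Goe} he observes that the nearly exponential property affects convergence rates in a way that moduli do not capture, and he therefore works with counterexamples in place of an equivalence theorem. The present paper identifies this effect and proves an equivalence theorem for it.

The rates that all nearly exponential activation functions share are those of $\sigma=\exp$. Let $\T_n$ be the set of trigonometric polynomials whose frequencies lie in some connected subset of $\Z^d$ that contains $0$ and has at most $n$ points. Let $f\in L^p$ be $2\pi$-periodic in each variable (and continuous if $p=\infty$), and let $\Omega\supset[-\pi,\pi]^d$ be bounded and open. Our main result, Theorem \ref{thm:equiv}, says that the errors $E$ of best approximation satisfy
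\begin{equation}\label{eq:intro}
\sup\{\alpha: E(\M_{n,\exp},f)_{p,\Omega}=O(n^{-\alpha})\}
=\sup\{\alpha: E(\T_n,f)_{p}=O(n^{-\alpha})\}.
\end{equation}
Thus, up to a factor $n^\varepsilon$, the price of a set of frequencies is the length of a shortest network of paths that joins them to the origin. The theorem also covers functions with compact support in any bounded domain, and it holds for Gaussian networks with free centers and a fixed width. Theorem \ref{thm:formula} evaluates (\ref{eq:intro}) for $p=2$.

For $d=1$, connected sets are intervals, and (\ref{eq:intro}) says that the order is the classical smoothness of $f$. The closest earlier result is the interior Bernstein inequality of Borwein and Erd\'elyi for univariate real exponential sums \cite{BE}. In several variables, Mhaskar \cite{Mha04} proved converse theorems for Gaussian networks in terms of the minimal separation of the centers. Recent inverse theorems for powers of ReLU \cite{LMSX,LMXb} use prescribed quasi-uniform inner weights. We know of no published characterization for free real exponents with $d\ge2$. Separation conditions exclude the mechanism behind (\ref{eq:intro}), in which all weights coalesce.

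Section \ref{sec:direct} proves the direct estimate, for all nearly exponential $\sigma$. We pass one analytic disc through all the required imaginary exponents by means of Dyn'kin's interpolation theorem \cite{Dyn}, and place the weights near its center. Replacing derivatives in the weights by differences is the standard device from \cite{Mha96,Pin}. Section \ref{sec:inverse} proves the inverse estimate, for $\sigma=\exp$ and for Gaussians. It combines a dimension count with H\"ormander's $\bar\partial$-theorem \cite{Hor}. Localizing on the components of the set where an ideal of entire functions is small is an idea of Berenstein and Taylor \cite{BT}, and forcing zeros by a non-integrable weight goes back to Bombieri \cite{Bom}. Section \ref{sec:examples} gives applications, in particular to logistic networks.

\section{Notation and Direct Estimates}\label{sec:direct}

Throughout, $\Omega\subset\R^d$ is non-empty, bounded and open, and $n\ge2$. Let $X^p(\Omega):=L^p(\Omega)$ for $1\le p<\infty$ and $X^\infty(\Omega):=C(\overline\Omega)$. The corresponding space of real functions with period $2\pi$ in each variable is $X^p_{2\pi}$. Its norm $\|\cdot\|_p$ is taken over $(-\pi,\pi)^d$. For sets of functions $S$ and $S_n$ we write
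\begin{align*}
E(S,f)_{p,\Omega}&:=\inf_{g\in S}\|f-g\|_{X^p(\Omega)},\\
\ord(S_n,f)_{p,\Omega}&:=\sup\{\alpha\ge0: E(S_n,f)_{p,\Omega}=O(n^{-\alpha})\},
\end{align*}
and we omit $\Omega$ if $\Omega=(-\pi,\pi)^d$. Constants $C$ may change from line to line. They never depend on $n$ or on the weights of a network. Open balls are denoted by $B(x,r)$.

For $\zeta\in\C^d$ let $e_\zeta(x):=\exp(i\zeta\cdot x)$, where the dot product is bilinear. A set $\Lambda\subset\Z^d$ is \emph{connected} if any two of its points can be joined within $\Lambda$ by steps of length one. Let
\[
\T_n:=\Big\{\sum_{\xi\in\Lambda}c_\xi e_\xi:\ c_\xi\in\C,\ \Lambda\subset\Z^d\text{ connected},\ 0\in\Lambda,\ |\Lambda|\le n\Big\}.
\]
For a finite set $W\subset\R^d$, let $V(W)$ be the complex span of the functions $e^{w\cdot x}$, $w\in W$. Real parts of its elements belong to $\M_{|W|,\exp}$. For a fixed $\lambda>0$, Gaussian networks are given by
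\begin{equation}\label{eq:gauss}
\G_n:=\Big\{\sum_{k=1}^n a_ke^{-\lambda|x-y_k|^2}: a_k\in\R,\ y_k\in\R^d\Big\}=e^{-\lambda|x|^2}\M_{n,\exp}.
\end{equation}

We call a continuous function $\sigma$ \emph{nearly exponential} if $e^t$ is a uniform limit of functions $a\sigma(bt+c)+a_0$ on every compact subinterval of $(-\infty,0]$. (Ritter asks for uniformity on the whole half-line, which we do not need.) Letting $c\to-\infty$ shows that the logistic function, $\tanh$, ELU, softplus and SiLU are nearly exponential. With $b=1/|c|$ one sees the same for the normal distribution function and GELU. One neuron with $w=0$ supplies constants. Hence, in $C(\overline\Omega)$,
\begin{equation}\label{eq:near}
\M_{n,\exp}\subset\overline{\M_{n+1,\sigma}}.
\end{equation}

We use the following theorem of Dyn'kin \cite{Dyn}. The norm bound follows from the existence statement by the open mapping theorem.

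\begin{lemma}[Analytic H\"older Interpolation]\label{lem:dyn}
Let $0<\beta<1$, and let $P$ be a closed subset of the unit circle that is porous: for some $c>0$, every arc $I$ contains a point at distance at least $c|I|$ from $P$. Then every function on $P$ that is H\"older continuous with exponent $\beta$ extends to a function that is analytic in the unit disc and H\"older continuous with exponent $\beta$ on the closed disc. The H\"older norm increases at most by a factor that depends on $P$ and $\beta$.
\end{lemma}

A single wave $e_\xi$ needs at least a multiple of $|\xi|$ real exponentials, as one sees by counting zeros on a line. The next theorem shows that neighboring waves can share this cost.

\begin{theorem}[Waves with Connected Frequencies]\label{thm:waves}
Let $\varepsilon,A>0$. There is a constant $C=C(d,\Omega,\varepsilon,A)$ with the following property. For every connected $\Lambda\subset\Z^d$ with $0\in\Lambda$ and $|\Lambda|\le n$, there is a set $W\subset\R^d$ with $|W|\le Cn^{1+\varepsilon}$ such that
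\[
E(V(W),e_\xi)_{\infty,\Omega}\le n^{-A}\qquad\text{for all }\xi\in\Lambda .
\]
\end{theorem}

\begin{proof}
Fix $\beta\in(1/(1+\varepsilon),1)$ and $R_0$ with $\Omega\subset B(0,R_0)$. A walk around a spanning tree of $\Lambda$ gives a curve $\gamma:[0,1]\to\R^d$ with Lipschitz constant at most $2n$ that starts at $0$ and passes through all of $\Lambda$.

Let $q:=2^{-1/\beta}<1/2$, and let $K\subset[0,1]$ be the Cantor set of all numbers $\vartheta=(1-q)\sum_{j\ge0}b_jq^j$ with $b_j\in\{0,1\}$. The map $h(\vartheta):=\sum_{j\ge0}b_j2^{-j-1}$ sends $K$ onto $[0,1]$. If two digit sequences first differ at position $j$, the points are at least $(1-2q)q^j$ apart, and their images are at most $2^{-j}=q^{\beta j}$ apart. So $h$ is H\"older continuous with exponent $\beta$. By self-similarity of $K$, the set $P:=\{e^{\pm i\vartheta}:\vartheta\in K\}$ is porous. It does not depend on $n$ or $\Lambda$. Since $\gamma(h(0))=0$, the function
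\[
\phi(e^{\pm i\vartheta}):=\pm i\,\gamma(h(\vartheta))
\]
is well defined on $P$ and has H\"older norm at most $Cn$.

Lemma \ref{lem:dyn}, applied to each component, gives an analytic map $w$ from the disc to $\C^d$ with $w=\phi$ on $P$ and
\begin{equation}\label{eq:holder}
|w(t)-w(t')|\le C_0n|t-t'|^\beta,\qquad |t|,|t'|\le1 .
\end{equation}
Because $\phi(\bar t)=\overline{\phi(t)}$, we may replace $w(t)$ by $\frac12\big(w(t)+\overline{w(\bar t)}\big)$. Then $w(t)\in\R^d$ for real $t$.

As $w$ is purely imaginary on $P$, we have $|\re w(t)|\le C_0n\dist(t,P)^\beta$. Let $c(t)$ be an analytic function whose real part is the Poisson integral of $-R_0C_0n\dist(\cdot,P)^\beta$. For $|x|\le R_0$, the maximum principle gives $\re(w(t)\cdot x+c(t))\le0$ in the disc. Therefore
\[
\exp\big(w(t)\cdot x+c(t)\big)=\sum_{l\ge0}F_l(x)t^l\qquad\text{with }|F_l(x)|\le1 .
\]

Let $\xi\in\Lambda$. Choose $t_0\in P$ with $w(t_0)=i\xi$, and put $y:=n^{-1/\beta}$ and $t_1:=(1-y)t_0$. From $\dist(t,P)\le|t-t_0|$ and $\beta<1$ we get
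\[
-\re c(t_1)\le Cn\int_0^\infty\frac{y\,\vartheta^\beta}{y^2+\vartheta^2}\,d\vartheta\le Cny^\beta=C.
\]
By (\ref{eq:holder}), the vector $v:=i\xi-w(t_1)$ satisfies $|v|\le C_0$. So all three factors in
\[
e_\xi(x)=e^{-c(t_1)}\cdot e^{v\cdot x}\cdot\sum_{l\ge0}F_l(x)t_1^l
\]
are bounded on $\Omega$ by a constant. We cut the series after $L:=\lceil C_1y^{-1}\log n\rceil$ terms and replace $e^{v\cdot x}$ by its Taylor polynomial of degree $m:=\lceil C_1\log n\rceil$. The errors are at most $Cy^{-1}e^{-yL}$ and $C^{m+1}/m!$. For a large constant $C_1$, their sum is at most $n^{-A}/2$.

The resulting approximant is a linear combination of the functions $x^aF_l(x)$ with $l<L$ and $a\in\{0,\dots,m\}^d$. By the Leibniz rule, it is also a linear combination of the derivatives
\[
\partial_t^j\partial_u^a\exp\big((w(t)+u)\cdot x\big)\Big|_{t=0,\ u=0},\qquad j<L,\quad a\in\{0,\dots,m\}^d .
\]
These are uniform limits on $\overline\Omega$ of forward difference quotients with real step size $\delta\to0+$. All those quotients lie in $V(W)$ for
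\[
W:=\{w(j\delta)+\delta a:\ 0\le j<L,\ a\in\{0,\dots,m\}^d\}\subset\R^d .
\]
One small $\delta$ serves the finitely many $\xi\in\Lambda$. Finally, $|W|\le L(m+1)^d\le Cn^{1+\varepsilon}$.
\end{proof}

\begin{theorem}[Nearly Exponential Functions]\label{thm:direct}
Let $\sigma$ be nearly exponential, $1\le p\le\infty$ and $\varepsilon,A>0$. There is a constant $C$ such that for all $f\in X^p_{2\pi}$ and $N\ge Cn^{1+\varepsilon}$
\[
E(\M_{N,\sigma},f)_{p,\Omega}\le C\big[E(\T_n,f)_p+n^{-A}\|f\|_p\big].
\]
The same estimate holds with $\G_N$ in place of $\M_{N,\sigma}$.
\end{theorem}

\begin{proof}
There are finitely many admissible sets $\Lambda$, so $f$ has a best approximation $\sum_{\xi\in\Lambda}c_\xi e_\xi$ in $\T_n$. Its norm is at most $2\|f\|_p$, hence $|c_\xi|\le C\|f\|_p$. We replace each $e_\xi$ according to Theorem \ref{thm:waves}, with $A+1$ in place of $A$, and take the real part. Since finitely many period cells cover $\Omega$, the resulting sum $g$ proves the estimate for $\sigma=\exp$. The general case follows from (\ref{eq:near}).

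For Gaussians, note that $|g|\le Cn\|f\|_p$ on $\Omega$. A Taylor polynomial $Q$ of degree $O(\log n)$ approximates $e^{\lambda|x|^2}$ on $\Omega$ within $n^{-A-1}$. As above, $Q$ is a uniform limit of sums of $O(\log^dn)$ real exponentials. So $e^{-\lambda|x|^2}Qg$ is within $Cn^{-A}\|f\|_p$ of $g$, and by (\ref{eq:gauss}) it is a limit of Gaussian networks with $O(n^{1+\varepsilon}\log^dn)$ terms. This suffices because $\varepsilon$ is arbitrary.
\end{proof}

\section{Sharpness due to an Inverse Estimate}\label{sec:inverse}

We now show that, inside a domain, every real exponential sum has an essentially connected spectrum. Fix $W\subset\R^d$ with $1\le|W|\le n$. Let $Z:=-iW$, so that $V:=V(W)$ is spanned by the functions $e_z$, $z\in Z$. For an integrable function $\psi$ with compact support, let
\[
\check\psi(\zeta):=\int\psi(x)e_\zeta(x)\,dx,\qquad \hat\psi(\xi):=\check\psi(-\xi).
\]
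For $g=\sum_{z\in Z}a_ze_z$ we have
\begin{equation}\label{eq:pair}
\int\psi g\,dx=\sum_{z\in Z}a_z\check\psi(z).
\end{equation}
Up to the end of Lemma \ref{lem:decay}, constants depend only on $d$ unless an index says otherwise.

Let $\Pi$ be the orthogonal projection of $L^2(B(0,1))$ onto $V$, and let
\[
D(\zeta):=\|e_\zeta-\Pi e_\zeta\|_{L^2(B(0,1))},\qquad\zeta\in\C^d .
\]
As $D$ is the norm of an entire vector-valued function, $\log D$ is plurisubharmonic. Also $D(\zeta)\le Ce^{|\im\zeta|}$, and $D(\zeta)=O(|\zeta-z|)$ near each $z\in Z$.

Let $T$ be the least integer with $T\ge 32\sqrt{2d}+d$ and $e^T>2n+2$. Put $\rho(\zeta):=T+|\im\zeta|$ and
\[
P:=\{\zeta\in\C^d:\ D(\zeta)\le e^{-M\rho(\zeta)}\}.
\]
Here $M=M(d)$ is a constant that is chosen in Lemma \ref{lem:count}. The set $P\supset Z$ consists of the complex frequencies that $V$ reproduces well. We form the union of all closed unit lattice cubes of $\C^d=\R^{2d}$ that meet $P$. Let $U$ be the union of those connected components of this set that meet $Z$. We split $U$ into
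\begin{align*}
U_0&:=\{\zeta\in U:|\re\zeta|\le\rho(\zeta)\},\\
U_r&:=\{\zeta\in U\setminus U_0:\ r\le\rho(\zeta)<2r\},\qquad r=T,2T,4T,\dots
\end{align*}
Finally, let $b:=2d^2e^8$ and $C_*:=(eb)^2$.

\begin{lemma}[Dimension Count]\label{lem:count}
If $M=M(d)$ is large enough, the following holds for $r=T,2T,4T,\dots$ If the real parts of $\zeta_1,\dots,\zeta_m\in U_r$ have mutual distances at least $C_*r$, then $m\le Cn/r$.
\end{lemma}

\begin{proof}
Let $s:=\sqrt{2d}$ be the diameter of a unit cube, and let $\nu:=\lfloor r/(16s)\rfloor\ge r/(32s)$. Each $\zeta_j$ is joined to $Z$ by a path in $U$. Since $|\re\zeta_j|>r$ and $Z\subset i\R^d$, this path meets every sphere of radius at most $r$ about $\zeta_j$. So there are points $z_{j,l}\in P$, $1\le l\le\nu$, with $\big||z_{j,l}-\zeta_j|-3ls\big|\le s$. They satisfy
\[
|z_{j,l}-\zeta_j|\le\frac r4,\qquad |z_{j,l}-z_{j,l'}|\ge|l-l'|,\qquad |\im z_{j,l}|\le3r,\qquad D(z_{j,l})\le e^{-3Mr/4}.
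\]

We construct an almost biorthogonal system for these points. Let
\[
\Phi(\zeta):=\prod_{k=1}^d\left(\frac{\sin(\zeta^{(k)}/(dr))}{\zeta^{(k)}/(dr)}\right)^{r},
\]
where $\zeta^{(k)}$ are the coordinates of $\zeta$. This is the transform of a spline with support in $[-1/d,1/d]^d$. From $|\sin u|/|u|\le e^{|\im u|}\min\{1,1/|u|\}$ we obtain
\[
|\Phi(\zeta)|\le e^{|\im\zeta|}\min\{1,d^2r/|\zeta|\}^r\le e^{|\im\zeta|}(2d^2)^r(1+|\zeta|/r)^{-r}.
\]
For $z=z_{j,l}$ define
\[
F_z(\zeta):=\Phi(\zeta-z)\prod_{l'\ne l}\frac{(\zeta-z_{j,l'})\cdot\overline{(z-z_{j,l'})}}{|z-z_{j,l'}|^2}.
\]
Then $F_z(z)=1$, and $F_z(z_{j,l'})=0$ for $l'\ne l$. Because $\prod_{l'\ne l}|l-l'|\ge2^{1-\nu}(\nu-1)!$, the modulus of the product is at most
\[
\frac{(2r)^{\nu-1}}{(\nu-1)!}\Big(1+\frac{|\zeta-z|}r\Big)^{\nu-1}\le e^{2r}\Big(1+\frac{|\zeta-z|}r\Big)^{r/2}.
\]
Consequently,
\begin{equation}\label{eq:Fz}
|F_z(\zeta)|\le b^r(1+|\zeta-z|/r)^{-r/2}\qquad\text{if }|\im\zeta|\le3r .
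\end{equation}
For $z'=z_{j',l'}$ with $j'\ne j$ we have $1+|z'-z|/r\ge C_*$, and so $|F_z(z')|\le e^{-r}$.

The function $F_z$ is a polynomial multiple of a translate of $\Phi$. Hence $F_z=\check\psi_z$, where $\psi_z$ has support in the closed unit ball. As $r\ge d+1$, Plancherel's theorem and (\ref{eq:Fz}) give $\|\psi_z\|_{L^2}\le Cr^{d/2}b^r\le b_1^r$ with $b_1=b_1(d)$. We choose $M$ such that $b_1e^{-3M/4}\le e^{-1}$. Then for any two of our points $z,z'$,
\[
\Big|F_z(z')-\int\psi_z\,\Pi e_{z'}\,dx\Big|\le b_1^rD(z')\le e^{-r}.
\]

The matrix with entries $\int\psi_z\Pi e_{z'}\,dx$ has order $m\nu$ and rank at most $n$. Each entry differs from that of the identity matrix by at most $2e^{-r}<1/(n+1)$. A principal submatrix of order $n+1$ would therefore be invertible. Hence $m\nu\le n$.
\end{proof}

\begin{lemma}[Connecting Paths]\label{lem:tree}
There is a connected finite union of segments $\Gamma\subset\R^d$, with $0\in\Gamma$ and total length at most $Cn\log n$, such that
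\begin{equation}\label{eq:shadow}
1+\dist(\xi,\Gamma)\le CT(1+|\zeta-\xi|)\qquad\text{if }\xi\in\R^d\text{ and }\dist(\zeta,U)\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For $r=T,2T,\dots$ let $A_r$ be a maximal subset of $\re U_r$ with mutual distances at least $C_*r$. By Lemma \ref{lem:count}, $r|A_r|\le Cn$. In particular $U_r$ is empty for $r>Cn$, and
\[
\sum_r r|A_r|\le Cn\log n .
\]
For $a\in A_r$ let $S(a,r)$ be the closure of $\{\zeta\in U_r:|\re\zeta-a|\le C_*r\}$. Together with $U_0$, these sets form a finite closed cover of $U$. We take them as the vertices of a graph and join two of them if they intersect. Every component of $U$ meets $Z\subset U_0$, so the graph is connected.

If $S(a,r)$ meets $S(a',r')$, then $r'\le2r$ and $|a-a'|\le3C_*r$. If it meets $U_0$, then $|a|\le3C_*r$. Choose a spanning tree with root $U_0$. For each vertex $S(a,r)$, draw the segment from $a$ to the point $a'$ of its parent, or to $0$ if the parent is $U_0$. Let $\Gamma$ consist of $0$ and these segments. It is connected and has the stated length.

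By construction, $\dist(\re\zeta',\Gamma)\le C_*\rho(\zeta')$ for all $\zeta'\in U$. For real $\xi$ this gives $\dist(\xi,\Gamma)\le(1+C_*)|\zeta'-\xi|+C_*T$, which implies (\ref{eq:shadow}).
\end{proof}

The next lemma is \cite[Theorem 4.4.2]{Hor} for $\C^d$, with a shifted origin.

\begin{lemma}[H\"ormander]\label{lem:hor}
Let $\varphi$ be plurisubharmonic on $\C^d$, and let $\xi\in\C^d$. For every $\bar\partial$-closed $(0,1)$-form $\mu$ with $\int|\mu|^2e^{-\varphi}<\infty$ there is $v\in L^2_{\rm loc}$ with $\bar\partial v=\mu$ and
\[
\int_{\C^d}|v|^2e^{-\varphi}(1+|\zeta-\xi|^2)^{-2}\le\int_{\C^d}|\mu|^2e^{-\varphi}.
\]
\end{lemma}

Fix $\chi_1\in C_c^\infty(B(0,1))$ with $\chi_1=1$ on $B(0,3/4)$, and $\chi_2\in C_c^\infty(B(0,1/4))$ with integral one. Then $\chi_0:=\chi_1*\chi_2$ equals one on $B(0,1/2)$. Let $K:=dM+d+2$.

\begin{lemma}[Decay away from the Paths]\label{lem:decay}
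For all $g\in V$, $\xi\in\R^d$ and $k\in\mathbb N$,
\[
|\widehat{\chi_0g}(\xi)|\le C_k\,n^{dM+1}(1+\dist(\xi,\Gamma))^{-k}\,\|g\|_{L^1(B(0,K))}.
\]
\end{lemma}

\begin{proof}
Let $\eta:=n^{dM+1}(1+\dist(\xi,\Gamma))^{-k}$ and $H(\zeta):=\check\chi_1(\zeta-\xi)$. We look for an entire function of size $\eta$ that agrees with $H$ on $Z$.

Choose $\theta\in C^\infty(\C^d)$ with $0\le\theta\le1$ and $|\nabla\theta|\le C$, such that $\theta=1$ where $\dist(\cdot,U)\le1/4$ and $\theta=0$ where $\dist(\cdot,U)\ge1/2$. Disjoint closed lattice cubes have distance at least one. So every point of $P$ lies in $U$ or has distance at least one from $U$, and $\supp\nabla\theta$ does not meet $P$. The function
\[
\varphi(\zeta):=2d\log D(\zeta)+2(dM+1)|\im\zeta|
\]
is plurisubharmonic and satisfies
\begin{equation}\label{eq:weight}
e^{-\varphi}\le e^{2dMT-2|\im\zeta|}\ \text{ on }\supp\nabla\theta,\qquad e^{\varphi}\le Ce^{2(K-1)|\im\zeta|}\ \text{ on }\C^d .
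\end{equation}
We have $|H(\zeta)|\le C_ke^{|\im\zeta|}(1+|\zeta-\xi|)^{-k-2d}$ and $e^{dMT}T^k\le C_kn^{dM+1}$. With (\ref{eq:shadow}) this gives
\begin{equation}\label{eq:H}
|H(\zeta)|\le C_k\,\eta\,e^{-dMT+|\im\zeta|}(1+|\zeta-\xi|)^{-2d}\qquad\text{on }\supp\theta .
\end{equation}
By (\ref{eq:weight}) and (\ref{eq:H}), the form $\mu:=\bar\partial(\theta H)=H\bar\partial\theta$ satisfies $\int|\mu|^2e^{-\varphi}\le C_k\eta^2$.

Let $v$ be given by Lemma \ref{lem:hor}. Then $u:=\theta H-v$ is entire, and so $v$ is continuous. Near $z\in Z$, the weight $e^{-\varphi}$ is at least a positive multiple of $|\zeta-z|^{-2d}$, which is not integrable. Hence $v(z)=0$, that is, $u=H$ on $Z$. From the bound for $v$, (\ref{eq:weight}) and (\ref{eq:H}) we also get
\[
\int_{\C^d}|u|^2e^{-2(K-1)|\im\zeta|}(1+|\zeta-\xi|^2)^{-2}\le C_k\eta^2 .
\]
The mean value inequality on unit balls turns this into
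\[
|u(\zeta)|\le C_k\,\eta\,(1+|\zeta-\xi|)^2e^{(K-1)|\im\zeta|}.
\]

By the Paley--Wiener theorem, $u(\zeta)\check\chi_2(\zeta-\xi)=\check\psi(\zeta)$ for some $\psi\in C_c^\infty(B(0,K))$. Fourier inversion gives $|\psi|\le C_k\eta$. On $Z$ we have $\check\psi(z)=\check\chi_0(z-\xi)$. So (\ref{eq:pair}) yields $\widehat{\chi_0g}(\xi)=\int\psi g\,dx$, and the lemma follows.
\end{proof}

The following converse of Theorem \ref{thm:waves} plays the role of a Bernstein inequality.

\begin{theorem}[Spectrum of Real Exponential Sums]\label{thm:spectrum}
Let $\chi\in C_c^\infty(\Omega)$ and $\varepsilon,A>0$. There is a constant $C=C(d,\Omega,\chi,\varepsilon,A)$ with the following property. For every $W\subset\R^d$ with $|W|\le n$, there is a connected set $\Lambda\subset\Z^d$ with $0\in\Lambda$ and $|\Lambda|\le Cn^{1+\varepsilon}$ such that
\[
\sum_{\xi\in\Z^d\setminus\Lambda}|\widehat{\chi g}(\xi)|\le Cn^{-A}\|g\|_{L^1(\Omega)}\qquad\text{for all }g\in V(W).
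\]
\end{theorem}

\begin{proof}
Choose $\delta\in(0,1]$ such that $B(y,K\delta)\subset\Omega$ for all $y\in\supp\chi$. For every such $y$, the function $g(y+\delta x)$ belongs to $V(\delta W)$. We apply Lemmas \ref{lem:tree} and \ref{lem:decay} to $\delta W$ and rescale. This gives one connected set $\Gamma\ni0$ of length at most $Cn\log n$ such that
\begin{equation}\label{eq:decay}
|\widehat{\chi' g}(\xi)|\le C_k\,n^{dM+1}(1+\dist(\xi,\Gamma))^{-k}\|g\|_{L^1(\Omega)}
\end{equation}
for each $\chi'=\chi_0((\cdot-y)/\delta)$, $y\in\supp\chi$.

The bound (\ref{eq:decay}) survives convolution with a Schwartz function, because
\[
1+\dist(\xi,\Gamma)\le(1+|\xi'|)(1+\dist(\xi-\xi',\Gamma)).
\]
So it holds for every $\chi'\in C_c^\infty(B(y,\delta/2))$, with a constant depending on $\chi'$. By a finite partition of unity it holds for $\chi'=\chi$.

Let $s:=n^{\varepsilon/(2d)}$, and let $\Lambda$ be the union of the lattice boxes $\Z^d\cap(a+[-s,s]^d)$, $a\in\Gamma$. Each box is connected, and boxes with nearby centers intersect. So $\Lambda$ is connected. For $t\ge1$, at most $Ct^dn\log n$ lattice points lie within distance $t$ of $\Gamma$. Thus $|\Lambda|\le Cn^{1+\varepsilon}$. For $k>d$, summing (\ref{eq:decay}) over $\xi\notin\Lambda$ gives at most $C_kn^{dM+3}s^{d-k}\|g\|_{L^1(\Omega)}$. It remains to choose $k$ large.
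\end{proof}

We exclude boundary effects by the condition
\begin{equation}\label{eq:interior}
\supp f\subset\Omega+2\pi\Z^d .
\end{equation}
It holds for all $f\in X^p_{2\pi}$ if $\Omega\supset[-\pi,\pi]^d$. It also covers any function with compact support in an arbitrary $\Omega$: scale $\Omega$ into $(-\pi,\pi)^d$ and extend the function periodically.

\begin{theorem}[Equivalence Theorem]\label{thm:equiv}
Let $1\le p\le\infty$, and let $f\in X^p_{2\pi}$ satisfy (\ref{eq:interior}). For $\varepsilon,A>0$ there is a constant $C$, depending on $f$ only through its support, such that for $N\ge Cn^{1+\varepsilon}$
\begin{equation}\label{eq:inverse}
E(\T_N,f)_p\le C\big[E(\M_{n,\exp},f)_{p,\Omega}+n^{-A}\|f\|_p\big].
\end{equation}
The same estimate holds with $\G_n$ in place of $\M_{n,\exp}$. Consequently,
\[
\ord(\T_n,f)_p=\ord(\M_{n,\exp},f)_{p,\Omega}=\ord(\G_n,f)_{p,\Omega}=\min_\sigma\,\ord(\M_{n,\sigma},f)_{p,\Omega},
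\]
where the minimum is taken over all nearly exponential $\sigma$.
\end{theorem}

\begin{proof}
By (\ref{eq:interior}) and a partition of unity on the torus, there is $\chi\in C_c^\infty(\Omega)$ whose periodization $\sum_{k\in\Z^d}\chi(\cdot+2\pi k)$ equals one on $\supp f$. Let $g\in\M_{n,\exp}$. Since the zero function is admissible, we may assume $\|f-g\|_{X^p(\Omega)}\le\|f\|_{X^p(\Omega)}$. Then $\|g\|_{L^1(\Omega)}\le C\|f\|_p$.

Let $G$ be the periodization of $\chi g$. Then $f-G$ is the periodization of $\chi(f-g)$, so $\|f-G\|_p\le C\|f-g\|_{X^p(\Omega)}$. The Fourier coefficients of $G$ are $(2\pi)^{-d}\widehat{\chi g}(\xi)$. By Theorem \ref{thm:spectrum}, $G$ is uniformly within $Cn^{-A}\|f\|_p$ of an element of $\T_N$. This proves (\ref{eq:inverse}). For $\G_n$, use (\ref{eq:gauss}) and apply Theorem \ref{thm:spectrum} with the cutoff function $e^{-\lambda|x|^2}\chi$.

Since $\varepsilon$ and $A$ are arbitrary and $\exp$ is nearly exponential, the equalities follow from these estimates and Theorem \ref{thm:direct}.
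\end{proof}

For $p=2$ the order can be read off from the Fourier coefficients $c_\xi(f)$. Let $\D$ be the set of dyadic cubes $Q=2^j(k+[0,1)^d)$, with integers $j\ge0$ and $k\in\Z^d$, whose closure does not contain $0$. Let $\ell(Q)=2^j$ be the side length, and put
\[
a_Q(f):=\Big(\sum_{\xi\in Q\cap\Z^d}|c_\xi(f)|^2\Big)^{1/2},\qquad
S_\alpha(f):=\sum_{Q\in\D}\big(\ell(Q)^\alpha a_Q(f)\big)^\tau,\qquad\frac1\tau=\alpha+\frac12 .
\]
The unit cubes alone give Stechkin's classical condition for unrestricted $n$-term approximation. The cubes whose size is comparable to their distance from $0$ give Besov smoothness of order $\alpha$. The proof below is a thresholding argument of the kind used for tree approximation in \cite{CDDD}.

\begin{theorem}[Order in the $L^2$-Norm]\label{thm:formula}
Let $f\in X^2_{2\pi}$ satisfy (\ref{eq:interior}). Then, with $\sup\emptyset:=0$,
\[
\ord(\M_{n,\exp},f)_{2,\Omega}=\sup\{\alpha>0:S_\alpha(f)<\infty\}.
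\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:equiv} we may consider $\T_n$. Since $\alpha\tau=1-\tau/2$, the terms of $S_\alpha$ equal $\ell(Q)\,(a_Q^2/\ell(Q))^{\tau/2}$.

Let $S_\alpha(f)$ be finite. By scaling we may assume $S_\alpha(f)\le1$. Call $Q\in\D$ heavy if $a_Q^2>\ell(Q)n^{-2/\tau}$, and light otherwise. Then
\[
\sum_{Q\text{ heavy}}\ell(Q)\le n,\qquad\sum_{Q\text{ light}}a_Q^2\le n^{-2\alpha}.
\]
Join the lower corner of each heavy cube $Q$ to the lower corner of its dyadic parent, or to $0$ if the parent is not in $\D$. This takes a lattice path of length at most $C\ell(Q)$. Let $\Lambda$ be the component of $0$ in the union of these paths and $\{-1,0\}^d$. Then $|\Lambda|\le Cn$, and $\Lambda$ contains every lattice point that lies in no light cube. Parseval's identity gives $E(\T_{n},f)_2=O(n^{-\alpha})$.

Conversely, let $E(\T_n,f)_2=O(n^{-\alpha'})$ and $0<\alpha<\alpha'$. Taking unions of optimal sets, we find nested connected sets $\Lambda_i\ni0$, $i\ge0$, with $|\Lambda_i|\le2^{i+1}$ and error $O(2^{-i\alpha'})$. Let $f_i$ be the part of $f$ with frequencies in $\Lambda_i\setminus\Lambda_{i-1}$, where $\Lambda_{-1}:=\emptyset$. Then $\|f_i\|_2=O(2^{-i\alpha'})$. Since $\tau<2$, we have $S_\alpha(f)\le\sum_iS_\alpha(f_i)$.

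A cube $Q\in\D$ has distance at least $\ell(Q)$ from $0$. If $\Lambda_i$ meets $Q$, it therefore has at least $\ell(Q)$ points within distance $\ell(Q)$ of $Q$. So $\Lambda_i$ meets at most $C2^i/\ell$ cubes of $\D$ with side length $\ell$, and at most $i+2$ side lengths occur. H\"older's inequality, applied for each side length, gives
\[
S_\alpha(f_i)\le C(i+2)\,2^{i\alpha\tau}\|f_i\|_2^\tau .
\]
This is summable in $i$.
\end{proof}

\section{Examples and Counterexamples}\label{sec:examples}

In this section $d\ge2$. We first show that smoothness and sparsity together do not determine the order. Let $\Omega\supset[-\pi,\pi]^d$ and $s>0$. For $R=2^{di}$, $i\in\mathbb N$, consider the block of $R$ frequencies
\[
(R,\dots,R)+\Delta\cdot\{0,\dots,2^i-1\}^d,\qquad\text{where }\Delta=1\text{ or }\Delta=R^{1-1/d}.
\]
Sum $R^{-s-1/2}\cos(\xi\cdot x)$ over all frequencies $\xi$ of all blocks. Call the result $f_1$ for the first choice of $\Delta$, and $f_2$ for the second. The Fourier coefficients of the two functions agree up to rearrangement. By Parseval's identity, both have $L^2$-moduli $\omega_r(f,\delta)\asymp\delta^s$ for $r>s$.

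If a block meets $N(\ell)$ cubes of $\D$ with side length $\ell$, H\"older's inequality bounds its contribution to $S_\alpha$ at that scale by $C(\ell N(\ell))^{\alpha\tau}R^{-s\tau}$. Only $O(\log R)$ scales occur, and $\ell N(\ell)\le C\Delta R$. For $\ell=\Delta$ each frequency has its own cube, and the bound is attained up to a constant. Theorem \ref{thm:formula} gives
\[
\ord(\M_{n,\exp},f_1)_{2,\Omega}=s,\qquad\ord(\M_{n,\exp},f_2)_{2,\Omega}=\frac{s}{2-1/d}.
\]
The Jackson estimate guarantees only $s/d$ in both cases.

The next result concerns the Helmholtz equation. A general polynomial that resolves the wavelength $1/\kappa$ has about $\kappa^d$ coefficients. A fixed hidden layer can save almost a full factor $\kappa$.

\begin{theorem}[Helmholtz Equation]\label{thm:helm}
Let $d\ge2$, let $\sigma$ be nearly exponential, let $\Omega'\supset\overline\Omega$ be bounded and open, and let $\varepsilon,A>0$. For every $\kappa\ge2$ there are at most $C\kappa^{d-1+\varepsilon}$ functions $\sigma(w_k\cdot x+c_k)$ whose span $Y$ satisfies
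\[
E(Y,u)_{\infty,\Omega}\le C\kappa^{-A}\|u\|_{L^1(\Omega')}
\]
for all real solutions $u\in L^1(\Omega')$ of $\Delta u+\kappa^2u=0$. The constant $C$ is independent of $\kappa$ and $u$.
\end{theorem}

\begin{proof}
After scaling, $\Omega'\subset(-\pi,\pi)^d$. For $\chi\in C_c^\infty(\Omega')$, testing the equation with $\chi e_{-\xi}$ gives
\[
(\kappa^2-|\xi|^2)\,\widehat{\chi u}(\xi)=2i\xi\cdot\widehat{u\nabla\chi}(\xi)-\widehat{u\Delta\chi}(\xi).
\]
By iteration, $|\widehat{\chi u}(\xi)|\le C_k(1+\big||\xi|-\kappa\big|)^{-k}\|u\|_{L^1(\Omega')}$ for every $k$.

Take $\chi=1$ on $\overline\Omega$ and a small $\delta>0$. Let $\Lambda$ consist of the lattice points within distance $\kappa^\delta$ of the sphere $|\xi|=\kappa$ in the maximum norm, together with a shortest lattice path to $0$. This set is connected and has $O(\kappa^{d-1+\delta})$ points. The Fourier coefficients of $\chi u$ outside $\Lambda$ have absolute sum at most $C\kappa^{-A}\|u\|_{L^1(\Omega')}$, and those inside are bounded by $\|u\|_{L^1(\Omega')}$. By Theorem \ref{thm:waves}, the waves $e_\xi$, $\xi\in\Lambda$, are approximated to any prescribed polynomial accuracy with one set of $O(|\Lambda|^{1+\delta})$ exponentials. As in (\ref{eq:near}), we replace each of these by one sufficiently accurate neuron and add a constant neuron.
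\end{proof}

The proof of Theorem \ref{thm:waves} uses very large outer weights that cancel. For the logistic function this cannot be avoided in general. Let $\M^A_{n,\sigma}$ be the subset of $\M_{n,\sigma}$ with $|a_k|\le n^A$ for all $k$. The inner weights remain free.

\begin{theorem}[Cancellation in Logistic Networks]\label{thm:cancel}
Let $d\ge2$, $\Omega\supset[-\pi,\pi]^d$, $s>0$, $\sigma(t)=1/(1+e^{-t})$, and
\[
f(x):=\sum_{R=2,4,8,\dots}R^{-s-1/2}\sum_{j=1}^R\cos(Rx_1+jx_2).
\]
Then $\ord(\M_{n,\sigma},f)_{2,\Omega}\ge s$, but $\ord(\M^A_{n,\sigma},f)_{2,\Omega}\le s/2$ for every $A>0$.
\end{theorem}

\begin{proof}
The frequencies with $R\le n$, together with a segment of the first axis, form a connected set of $O(n)$ points. The remaining terms have norm $O(n^{-s})$. Theorem \ref{thm:direct} gives the first claim.

For the second claim we may assume $d=2$, by restriction to a suitable plane and Fubini's theorem. Fix $0<\delta<1/4$. Let $R$ be a large power of two, $S:=R^{1-\delta}$ and $v_j:=(1,j/R)$ for $1\le j\le R$. Choose a real $\chi\in C_c^\infty(\Omega)$ with periodization one, and a real $\theta\in C_c^\infty(-1,1)$ with $\sum_{l\in\Z}\theta(\cdot-l)=1$. Put
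\[
\psi_{j,l}(x):=\chi(x)\,\theta(Sv_j\cdot x-l)\,e^{-iRv_j\cdot x}.
\]
Only $O(RS)$ of these functions are non-zero, and their supports have area $O(1/S)$.

If $|h|\le1$ and $h$ is constant along the unit vector $u$, then for every $k$
\begin{equation}\label{eq:ibp}
\Big|\int h\psi_{j,l}\,dx\Big|\le C_kS^{-1}(1+R|u\cdot v_j|)^{-k}.
\end{equation}
Indeed, if $\mu:=R|u\cdot v_j|\in[1,2R]$, each integration by parts along $u$ gains a factor $C(\mu^{-1}+R^{-\delta})\le C\mu^{-\delta}$. The same argument, with $\chi^2$ in place of $\chi$, bounds the inner product of $\psi_{j,l}$ and $\psi_{j',l'}$ by $CS^{-1}(1+|j-j'|)^{-3}$. This inner product vanishes unless $|l-l'|\le C(1+|j-j'|)$. Hence, for every set $J$ of index pairs,
\begin{equation}\label{eq:bessel}
\Big\|\sum_{(j,l)\in J}\psi_{j,l}\Big\|_{L^2}^2\le C|J|/S .
\end{equation}

Let $h=\sigma(w\cdot x+c)$, and let $u\perp w$ be a unit vector. We say that $h$ touches $(j,l)$ if $w\ne0$, $|u\cdot v_j|\le1/S$, and $\supp\psi_{j,l}$ comes within $1/S$ of the line $w\cdot x+c=0$. The condition on $u$ leaves $O(R^\delta)$ values of $j$, and the condition on the line then leaves $O(1)$ values of $l$.

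If $h$ does not touch $(j,l)$, then $\int h\psi_{j,l}\,dx=O(R^{-k})$ for every $k$, uniformly in $w$ and $c$. For $|u\cdot v_j|>1/S$ this follows from (\ref{eq:ibp}). Otherwise $|w\cdot x+c|\ge|w|/S$ on $\supp\psi_{j,l}$. There $|\partial_1^mh|\le C_m|w|^me^{-|w|/S}\le C_m'S^m$ for $m\ge1$, and each integration by parts in $x_1$ gains a factor $CS/R$.

Now let $n:=\lfloor R^{2-3\delta}\rfloor$ and $g\in\M^A_{n,\sigma}$. Let $\psi'$ be the sum of the $\psi_{j,l}$ that are touched by some neuron of $g$, and let $\psi$ be the sum of the others. By (\ref{eq:bessel}) and the preceding paragraph,
\[
\|\psi\|_{L^2}\le CR^{1/2},\qquad\|\psi'\|_{L^2}\le CR^{(1-\delta)/2},\qquad\int g\psi\,dx=O(R^{-k}).
\]
Since $\psi+\psi'=\chi\sum_je^{-i(Rx_1+jx_2)}$, we have $\int f(\psi+\psi')\,dx=2\pi^2R^{1/2-s}$.

The terms of $f$ with index at most $R/2$ contribute $O(R^{-k})$ to $\int f\psi'\,dx$, by integration by parts in $x_1$. The other terms have norm $O(R^{-s})$ and contribute $O(R^{(1-\delta)/2-s})$. For large $R$ it follows that $|\int(f-g)\psi\,dx|\ge R^{1/2-s}$, and so $\|f-g\|_{L^2(\Omega)}\ge R^{-s}/C$. The order is thus at most $s/(2-3\delta)$. Let $\delta\to0$.
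\end{proof}

\section{Conclusions}

For functions that satisfy the interior condition (\ref{eq:interior}), the polynomial order of approximation by real exponential sums, and by Gaussians of one fixed width, is the order of approximation with connected spectra. This holds in every dimension and for $1\le p\le\infty$. It is exactly the order that the nearly exponential property of an activation function guarantees.

The inverse estimate does not extend to every nearly exponential function. A periodic step function of $x_1$ is an $L^2(\Omega)$-limit of logistic networks of fixed size, whereas its order with connected spectra is $1/2$. We obtain no characterization for the logistic function, and we do not remove the logarithmic gap in \cite{MM,Goe}. Theorem \ref{thm:cancel} shows that, for $d\ge2$, a characterization for free weights must differ from one for polynomially bounded outer weights.

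Because of the factor $n^\varepsilon$, our theorems determine the supremum of the admissible rates, but not whether it is attained. The smallest possible loss in Theorems \ref{thm:waves} and \ref{thm:spectrum} remains open, as does the behavior up to the boundary of $\Omega$.

\end{document}
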